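# Optimal confidence bounds for convex penalties under group sparsity, with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in the Gaussian linear model with known noise level. For every design matrix, we prove that there is a seminorm whose penalized least squares estimator satisfies a sparsity oracle inequality with leading constant one. The same seminorm serves all block lengths, sparsity levels and confidence levels. When the proportion of active blocks tends to zero and the confidence level is at least $1-1/e$, the remainder is asymptotically the smallest that any convex penalty can achieve on designs with vanishing block restricted isometry constant. For $s=p^{o(1)}$ active blocks of length $[\log p]$ and failure probability $e^{-o(s\log p)}$, it is $(5.505\ldots+o(1))\sigma^2s\log p/n$. The seminorm comes from an existence argument, and no efficient algorithm is claimed.

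## 1 Introduction

Suppose that we observe

$$Y=X\beta^*+\varepsilon,\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix, $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ and $\sigma$ is known. The dimension $p$ may be far larger than $n$, and the nonzero coordinates of $\beta^*$ are expected to fill only a few blocks. We write $|\cdot|$ for the Euclidean norm and $\|a\|_n^2=|a|^2/n$. The Lasso, the Group Lasso [20], the elastic net and Slope all have the form

$$\tilde\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\big\{\|Y-X\beta\|_n^2+\mathrm{pen}(\beta)\big\},\qquad \mathrm{pen}\ \text{convex}.\tag{1.2}$$

Chesneau and Hebiri [8] assess such an estimator through the smallest $\varphi$ for which

$$\mathbb P\big(\|X\tilde\beta-X\beta^*\|_n^2\le\varphi\big)\ge1-e^{-x},\tag{1.3}$$

with $x$ of order $\log(np)$. Their Grouped Variables Lasso (GVL) uses blocks of length $[\log p]$ and a tuning constant $\kappa\ge2$. When $s$ blocks are active, they obtain $\varphi=16\kappa^2\sigma^2s\log(np)/n$. They assume that the eigenvalues within blocks are bounded and that the block coherence is at most $1/(32s)$.

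Later results weaken the coherence condition to restricted eigenvalue conditions [13, 16]. Coordinatewise separable penalties cannot reach such rates on all designs [21]. Conditions on the design have been removed by leaving the class (1.2), through model selection [3], exponential weights [15, 19] or $Q$-aggregation [1, 12].

We show that they can be removed within the class (1.2), and we determine the best $\varphi$ there. For every $X$, a suitable seminorm gives a loss whose exponential moments are at most those of an explicit noncentral chi-square variable. Conversely, when few blocks are active, no convex penalty does asymptotically better on a nearly isometric design. The answer is exact in its joint dependence on the block length, the sparsity and the confidence level. This includes the regime of [8], where the dimension of a block and the cost of locating it have the same order.

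Section 2 defines the estimator, and Section 3 collects the assumptions. Section 4 states the results and compares them with earlier ones. Section 5 contains the proofs.

## 2 The Transport Seminorm (TS) estimator

Throughout, $Z$ is a standard Gaussian vector of $\mathbb R^n$. For $D>0$ and $\rho,x\ge0$, set

$$\Phi(D,\rho,x)=\inf_{g>1}\ g\Big(\rho+\frac{D\log g+2x}{g-1}\Big).\tag{2.1}$$

This is the Chernoff bound for the upper $e^{-x}$-quantile of the noncentral chi-square law $\chi^2_D(\rho)$. As an infimum of linear forms, $\Phi$ is concave and positively homogeneous, and it is nondecreasing in each variable. Differentiation gives

$$\Phi(D,\rho,x)=g^2\rho+gD,\quad\text{where } g\ge1\text{ solves }\ (g-1)^2\rho+D(g-1-\log g)=2x.\tag{2.2}$$

Since $1\le g\log g/(g-1)\le(g+1)/2$, we also have

$$D+\rho+2x\le\Phi(D,\rho,x)\le D+\rho+2\sqrt{(D+2\rho)x}+2x.\tag{2.3}$$

A map $T:\mathbb R^n\to\mathbb R^n$ is *firmly nonexpansive* if $|T(y)-T(y')|^2\le\langle T(y)-T(y'),y-y'\rangle$ for all $y,y'$. In that case $T$ is monotone, and both $T$ and $\mathrm{Id}-T$ are 1-Lipschitz. The construction rests on the following lemma.

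**Lemma 2.1** *Let $(V_m)$ be a finite family of linear subspaces of $\mathbb R^n$, with orthogonal projectors $P_m$, and put $P_m^\perp=I_n-P_m$. Let $D_m\ge\max(1,\dim V_m)$ and $H_m>0$, with $\sum_me^{-H_m}\le1$. Set $r=e^{-1}\sum_me^{-H_m}\sqrt{D_m/H_m}$. Then there is an odd, firmly nonexpansive map $T$ such that, for all $m$ and all $\theta\in V_m$,*

$$\mathbb E\,|T(\theta+Z)-P_m^\perp Z|^2\le\Phi(D_m,0,H_m)+r.$$

For each $d\in\{1,\dots,p\}$, cut $\{1,\dots,p\}$ into $L_d=\lceil p/d\rceil$ consecutive blocks of length $d$, the last one possibly shorter. Let $s_d(\beta)$ be the number of blocks on which $\beta$ is not zero. The sparsity index of [8] is $s_{[\log p]}(\beta^*)$.

We apply Lemma 2.1 to the pairs $m=(d,B)$, where $B$ is a set of $s\ge1$ blocks of length $d$. The space $V_m$ is spanned by the corresponding columns of $X$. We take $D_m=sd$ and $H_m=H_{d,s}$, and we set

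$$H_{d,s}=s\log(2eL_d/s)+\log(d(d+1)),\qquad \rho_{d,s}=\Phi(sd,0,H_{d,s})+1.\tag{2.4}$$

As $\binom{L}{s}\le(eL/s)^s$, the weights $e^{-H_m}$ with a given $d$ sum to at most $1/(d(d+1))$. Moreover $D_m/H_m\le d$, so $r\le e^{-1}\sum_dd^{-3/2}<1$. The resulting map $T$ therefore satisfies

$$\mathbb E\,|T(\theta+Z)-P_m^\perp Z|^2\le\rho_{d,s},\qquad\theta\in V_m.\tag{2.5}$$

Put $\Omega(\theta)=\sup_y\langle T(y),\theta\rangle$. The TS estimator is

$$\hat\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\Big\{\|Y-X\beta\|_n^2+\frac{2\sigma}{n}\,\Omega(X\beta)\Big\}.\tag{2.6}$$

The proof of Theorem 4.1 shows that $\beta\mapsto\Omega(X\beta)$ is a finite seminorm. Hence the minimum is attained and $X\hat\beta$ is unique. The seminorm depends on $X$ alone.

## 3 Assumptions

The upper bounds require nothing of $X$. They also hold for more general errors than those of (1.1).

**Assumption (N).** For every convex $f:\mathbb R^n\to[0,\infty)$, we have $\mathbb Ef(\varepsilon)\le\mathbb Ef(\sigma Z)$.

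By Jensen's inequality, this covers centered Gaussian errors with any covariance matrix bounded by $\sigma^2I_n$.

The second assumption is used only for the lower bound. It concerns a sequence of problems.

**Assumption (RI).** There is $\eta\to0$ such that, whenever $s_d(\beta)\le2s$,

$$(1-\eta)|\beta|^2\le\|X\beta\|_n^2\le(1+\eta)|\beta|^2.$$

**Remark 3.1** Assumption (RI) holds when $X^\top X=nI_p$, and it is compatible with $p\gg n$. Indeed, suppose that $X$ has independent standard Gaussian entries and that $s(d+\log(eL_d/s))=o(n)$. The usual bounds on extreme singular values and a union bound give (RI) with probability tending to one.

## 4 Theoretical properties

### 4.1 Main results

Let $K$ be the closed convex hull of $T(\mathbb R^n)$, so that $\Omega$ is its support function. Define the face

$$F(\theta)=\{v\in K:\ \langle v,\theta\rangle=\Omega(\theta)\}.$$

We begin with a deterministic inequality of a standard kind (compare [14, 18]).

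**Proposition 4.1** *For every $\beta\in\mathbb R^p$,*

$$\|X\hat\beta-X\beta^*\|_n^2\le\|X\beta-X\beta^*\|_n^2+\frac{\sigma^2}{n}\operatorname{dist}^2\big(\varepsilon/\sigma,F(X\beta)\big).$$

The main theorem controls the last term.

**Theorem 4.1** *Let $X$ and $\beta^*$ be arbitrary, and suppose that (N) holds. Let $1\le d\le p$ and $1\le s\le L_d$, and let $\beta$ satisfy $s_d(\beta)\le s$. Then, for all $0<\lambda<1/2$,*

$$\mathbb E\exp\big(\lambda\operatorname{dist}^2(\varepsilon/\sigma,F(X\beta))\big)\le\mathbb E\exp\big(\lambda\chi^2_{sd}(\rho_{d,s})\big).\tag{4.1}$$

*Consequently, for every $x>0$, with probability at least $1-e^{-x}$,*

$$\|X\hat\beta-X\beta^*\|_n^2\le\|X\beta-X\beta^*\|_n^2+\frac{\sigma^2}{n}\,\Phi(sd,\rho_{d,s},x).\tag{4.2}$$

*In expectation, the same inequality holds with remainder $\sigma^2(sd+\rho_{d,s})/n$.*

We next show that this remainder cannot be reduced. Call $\varphi$ *achievable* if some estimator (1.2) satisfies (1.3) in the Gaussian model (1.1), for all $\beta^*$ with $s_d(\beta^*)\le s$. The penalty may be any proper convex function for which the minimum in (1.2) is always attained. It may depend on $X,\sigma,d,s$ and $x$, but not on $Y$. Let $\varphi^*$ be the infimum of the achievable values.

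**Theorem 4.2** *Consider a sequence of problems in which $d$ divides $p$, $L_d/s\to\infty$ and $x\ge1$. Set*

$$\varphi_0=\frac{\sigma^2}{n}\,\Phi\Big(sd,\ s\,\Phi\big(d,0,\log(L_d/s)\big),\ x\Big).$$

*(i) For arbitrary designs, the TS estimator achieves $(1+o(1))\varphi_0$.*

*(ii) For designs satisfying (RI), $\varphi^*=(1+o(1))\varphi_0$.*

No relation between $d$, $\log(L_d/s)$ and $x$ is imposed. Thus, for the best convex penalty, no design is asymptotically harder than an orthogonal one. For the blocks used in [8], the result reads as follows.

**Corollary 4.1** *In Theorem 4.2, let $d=[\log p]$ and $s=p^{a+o(1)}$ with $0\le a<1$. Suppose that $x/(s\log p)\to\xi\in[0,\infty)$. Let $t_a>1$ solve $t-\log t=3-2a$. Then*

$$\varphi_0=\big(\Phi(1,t_a,\xi)+o(1)\big)\frac{\sigma^2s\log p}{n},\qquad\text{with }\ \Phi(1,t_a,0)=1+t_a.$$

The number $t_0=4.505\ldots$ is the threshold constant of Cai's block shrinkage rule in the sequence model [7]. If $n\le p$ and $s\to\infty$, the case $\xi=0$ contains every failure probability $n^{-\alpha}p^{-\gamma}$ with fixed $\alpha,\gamma>0$.

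### 4.2 Comparison with the GVL and with aggregation

Take $p\ge3$, $d=[\log p]$ and $s\ge1$. Then $H_{d,s}\le3.55\,s\log p$, and (2.3) gives

$$\Phi(sd,\rho_{d,s},x)\le 8sd+9H_{d,s}+3+3x\le43\,s\log p+3x.$$

The confidence level in [8, Theorem 4.1] corresponds to some $x\le\kappa^2\log(np)/8$. Hence the TS estimator satisfies the inequality of that theorem without either of its design assumptions. For $a=\xi=0$, the factor $16\kappa^2\log(np)\ge64\log p$ becomes $(5.505\ldots+o(1))\log p$. The same estimator also satisfies (4.2) for every other block length, so the blocks need not be chosen in advance.

Bellec [1, Theorem 5.1] proves an inequality in probability with leading constant one and no design condition. With weights $e^{-H_m}$, it adds $\sigma^2(60H_m+30x)/n$ to the loss of least squares on $V_m$. For $a=\xi=0$, this gives the constant $61$ in place of $5.505\ldots$ The model selection bounds of [3] have a leading constant larger than one.

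The optimality in Theorem 4.2 is relative to convex penalties. Exponential weights have remainder $\sigma^2(D_m+4H_m)/n$ in expectation [15, 19], which gives the constant $5$ for $a=0$. That result does not give (1.3) with the same constant. When $L_d/s\to\infty$ and $d\le0.7\log(L_d/s)$, our bound is asymptotically the smaller one in expectation as well. Finally, we do not show that $\hat\beta$ is sparse or that it can be computed in polynomial time, both of which are advantages of the GVL.

## 5 Proofs

We use two known results. The first combines Brenier's theorem [5], the regularity of the Brenier map [11] and Caffarelli's contraction theorem [6], in the form given in [9].

**Lemma 5.1** *Let $f=e^{-U}$ be a probability density on $\mathbb R^n$ with finite second moment, where $U$ is smooth and $\nabla^2U\le I_n$. There is a unique gradient $T$ of a convex function that maps $f$ to $\mathcal N(0,I_n)$. It is a $C^1$ diffeomorphism, its Jacobian matrix $M$ is symmetric with $0<M\le I_n$, and*

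$$f=(2\pi)^{-n/2}e^{-|T|^2/2}\det M.$$

The second is the Gaussian infimal convolution inequality [4, 17]. We write $|z|_C^2=\langle z,C^{-1}z\rangle$.

**Lemma 5.2** *Let $G\sim\mathcal N(0,C)$ with $C$ invertible, and let $f\ge0$ be continuous. Put $Qf(z)=\inf_{z'}\{f(z')+|z-z'|_C^2/2\}$. Then $\mathbb Ee^{Qf(G)}\le e^{\mathbb Ef(G)}$.*

**Proof of Lemma 2.1.** Put $q_m=\Phi(D_m,0,H_m)$. By (2.2), $q_m=D_mt_m$, where $t_m>1$ solves

$$D_m(t_m-1-\log t_m)=2H_m.\tag{5.1}$$

Since $t-1-\log t\le(t-1)^2/2$ for $t\ge 1$, we have $t_m-1\ge2\sqrt{H_m/D_m}$.

*Reduction to a Bayes problem.* The odd, firmly nonexpansive maps form a convex set, which is compact for locally uniform convergence. For $\theta\in V_m$, the functional

$$T\mapsto\mathbb E|T(\theta+Z)-P_m^\perp Z|^2-q_m$$

is convex and continuous on this set. By compactness, it suffices to bound finitely many of these functionals by $r$ simultaneously.

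By the minimax theorem, it then suffices to find, for each finitely supported law of $(m,\theta)$ with $\theta\in V_m$, a map $T$ in the set such that

$$\mathbb E|T(\theta+Z)-P_m^\perp Z|^2\le\mathbb Eq_m+r.\tag{5.2}$$

Here $(m,\theta)$ is independent of $Z$. The functionals are even in $\theta$, so we may assume that the law is invariant under $\theta\mapsto-\theta$.

Let $f$ be the density of $W=\theta+Z$. Then $-\nabla^2\log f(y)=I_n-\operatorname{Cov}(\theta\mid W=y)\le I_n$. Let $T$ be the map of Lemma 5.1. It is odd by uniqueness, and firmly nonexpansive because $0<M\le I_n$.

*A comparison density for each subspace.* Let $k_m=\dim V_m$, and let $M_m$ be the restriction of $P_mMP_m$ to $V_m$. Define

$$h_m(y)=(2\pi)^{-n/2}\,t_m^{-k_m/2}\exp\Big(-\frac{|P_m^\perp y|^2}{2}-\frac{|P_mT(y)|^2}{2t_m}\Big)\det M_m(y).$$

For fixed $P_m^\perp y$, the map $P_my\mapsto P_mT(y)$ is strictly monotone, hence injective, and its Jacobian determinant is $\det M_m$. A change of variables gives $\int h_m\le1$. Therefore

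$$\mathbb E\,\frac{e^{-H_m}h_m(W)}{f(W)}\le\sum_{m'}e^{-H_{m'}}\int h_{m'}\le1.\tag{5.3}$$

As in transport proofs of Gaussian inequalities [10], we now bound a log-determinant by a trace, but we do so only on $V_m^\perp$. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Together with $\log t\le t-1$, this yields

$$\log\det M-\log\det M_m\le\operatorname{tr}(P_m^\perp M)-(n-k_m).$$

Insert this bound and the formula for $f$ in (5.3), and apply Jensen's inequality. With $T$ and $M$ evaluated at $W$, and since $P_m^\perp W=P_m^\perp Z$, we get

$$\mathbb E\Big[|T|^2-\frac{|P_mT|^2}{t_m}-|P_m^\perp Z|^2+2(n-k_m)-2\operatorname{tr}(P_m^\perp M)\Big]\le\mathbb E\big[2H_m+D_m\log t_m\big].$$

By (5.1), the right side is $\mathbb E[q_m-q_m/t_m]$. Moreover $\mathbb E|P_m^\perp Z|^2=\mathbb E(n-k_m)$, and Gaussian integration by parts gives $\mathbb E\operatorname{tr}(P_m^\perp M)=\mathbb E\langle P_m^\perp Z,T\rangle$. Hence

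$$\mathbb E|T-P_m^\perp Z|^2\le\mathbb Eq_m+\mathbb E\,\frac{|P_mT|^2-q_m}{t_m}.\tag{5.4}$$

*The last term.* The vector $T(W)$ is standard Gaussian. For a fixed index $m$, let $c_m=(1-1/t_m)/2$. Using $w_+\le e^{c_mw}/(ec_m)$, we obtain

$$\mathbb E\,\frac{(|P_mT(W)|^2-q_m)_+}{t_m}\le\frac{t_m^{D_m/2}e^{-c_mq_m}}{e\,c_mt_m}=\frac{2e^{-H_m}}{e(t_m-1)}\le e^{-1-H_m}\sqrt{D_m/H_m}.$$

Summing over all indices bounds the last term of (5.4) by $r$. This proves (5.2). ∎

**Proof of Proposition 4.1.** Put $\hat\theta=X\hat\beta$, $\theta=X\beta$ and $\mu=X\beta^*$, and let $v\in F(\theta)$. The optimality of $\hat\theta$ gives

$$\langle Y-\hat\theta,\theta-\hat\theta\rangle\le\sigma\big(\Omega(\theta)-\Omega(\hat\theta)\big)\le\sigma\langle v,\theta-\hat\theta\rangle.$$

It follows that

$$|\hat\theta-\mu|^2+|\hat\theta-\theta|^2-|\theta-\mu|^2=2\langle\hat\theta-\mu,\hat\theta-\theta\rangle\le2\langle\varepsilon-\sigma v,\hat\theta-\theta\rangle\le|\varepsilon-\sigma v|^2+|\hat\theta-\theta|^2.$$

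Minimizing over $v$ gives the result. ∎

Theorem 4.1 requires two more lemmas. The first turns the mean bound (2.5) into an exponential bound.

**Lemma 5.3** *Let $T$ be firmly nonexpansive, and let $P$ be the orthogonal projector onto a subspace $V$ of dimension at most $D$. Suppose that $\mathbb E|T(\theta+Z)-P^\perp Z|^2\le\rho$ for all $\theta\in V$. Then, for all $\theta\in V$ and $g>1$,*

$$\mathbb E\exp\Big(\frac{g-1}{2g}\,|Z-T(\theta+Z)|^2\Big)\le g^{D/2}e^{(g-1)\rho/2}.$$

**Proof.** Put $\tau=g-1$ and $C=gP+P^\perp$. Define

$$E(z)=z-T(\theta+z),\qquad A(z)=PT(\theta+z),\qquad b(z)=P^\perp E(z),$$

$$\Psi(z)=z+\tau A(z),\qquad f(z)=\frac\tau2\big(|A(z)|^2+|b(z)|^2\big)=\frac\tau2\,|T(\theta+z)-P^\perp z|^2.$$

A vector $G\sim\mathcal N(0,C)$ is the sum of $Z$ and an independent Gaussian vector of $V$. The hypothesis therefore gives $\mathbb Ef(G)\le\tau\rho/2$.

Expanding squares, we find

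$$\frac\tau g|E(z)|^2-|z|^2=-|\Psi(z)|_C^2+\tau|A(z)|^2+\frac\tau g|b(z)|^2.\tag{5.5}$$

We claim that

$$\tau|A(z)|^2+\frac\tau g|b(z)|^2\le2\,Qf(\Psi(z)).\tag{5.6}$$

Fix $z'$. Write $A=A(z)$, $b=b(z)$, $\Delta=z-z'$, $\nu=E(z)-E(z')$ and $w=P(\Delta-\nu)$. Then $A(z')=A-w$ and $b(z')=b-P^\perp\nu$. The inequality $|y|^2/g\ge2\langle y,w\rangle-g|w|^2$, applied to $y=P\Delta+\tau A$, gives

$$\tau|A-w|^2-\tau|A|^2+\frac{|P\Delta+\tau A|^2}{g}\ge2\langle P\Delta,w\rangle-|w|^2=|P\Delta|^2-|P\nu|^2.$$

Also $|b|^2\le g|b-P^\perp\nu|^2+(g/\tau)|P^\perp\nu|^2$, so that

$$\tau|b-P^\perp\nu|^2-\frac\tau g|b|^2+|P^\perp\Delta|^2\ge|P^\perp\Delta|^2-|P^\perp\nu|^2.$$

Adding the two inequalities, we obtain

$$2f(z')+|\Psi(z)-z'|_C^2-\tau|A|^2-\frac\tau g|b|^2\ge|\Delta|^2-|\nu|^2\ge0,$$

because $E$ is 1-Lipschitz. This proves (5.6).

The map $\Psi$ sends each translate of $V$ into itself. By monotonicity of $T$, it does not decrease distances on such a translate. Hence $\int\psi(\Psi(z))\,dz\le\int\psi$ for every Borel function $\psi\ge0$. By (5.5) and (5.6), the expectation in the lemma is at most

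$$(2\pi)^{-n/2}\int e^{Qf(z)-|z|_C^2/2}\,dz=g^{\dim V/2}\,\mathbb Ee^{Qf(G)}.$$

Lemma 5.2 completes the proof. ∎

**Lemma 5.4** *Let $T$ be any monotone map, and define $K$, $\Omega$ and $F$ from it as above. With $\operatorname{dist}(z,\emptyset)=\infty$, we have, for all $\theta$ and $z$,*

$$\operatorname{dist}(z,F(\theta))\le\liminf_{j\to\infty}|z-T(j\theta+z)|.$$

**Proof.** Suppose that the lower limit is finite. Along a subsequence that attains it, $T(j\theta+z)$ converges to some $v\in K$. For every $y$,

$$\langle T(j\theta+z)-T(y),\ j\theta+z-y\rangle\ge0.$$

Dividing by $j$ and passing to the limit gives $\langle v,\theta\rangle\ge\langle T(y),\theta\rangle$. Thus $v\in F(\theta)$. ∎

**Proof of Theorem 4.1.** The vector $\theta=X\beta$ belongs to some $V_m$ with $m=(d,B)$ and $\operatorname{Card}(B)=s$. Write $\lambda=(g-1)/(2g)$. By (2.5), Lemma 5.3 applies at every point $j\theta$. Lemma 5.4 and Fatou's lemma give

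$$\mathbb E\exp\big(\lambda\operatorname{dist}^2(Z,F(\theta))\big)\le g^{sd/2}e^{(g-1)\rho_{d,s}/2}=\mathbb E\exp\big(\lambda\chi_{sd}^2(\rho_{d,s})\big).$$

In particular $F(X\beta)$ is not empty, so $\Omega(X\beta)<\infty$ for every $\beta$. Since $T$ is odd, $\beta\mapsto\Omega(X\beta)$ is a seminorm.

The face $F(\theta)$ is convex, so the integrand above is a convex function of $Z$. Assumption (N) now gives (4.1). Markov's inequality, optimized over $g$, and Proposition 4.1 give (4.2). For the bound in expectation, apply Jensen's inequality to (4.1) and let $g\downarrow1$. ∎

For Theorem 4.2, we first check that the Chernoff bound $\Phi$ is asymptotically exact.

**Lemma 5.5** *Fix $\delta\in(0,1)$. If $\rho$ is large enough, then for all integers $D\ge1$ and all $x\ge1$,*

$$\mathbb P\big(\chi_D^2(\rho)>(1-\delta)\Phi(D,\rho,x)\big)>e^{-x}.$$

**Proof.** Consider any sequence with $\rho\to\infty$. Let $g$ solve (2.2) with $x-1$ in place of $x$, and put $w_0=g^2\rho+gD=\Phi(D,\rho,x-1)$. By concavity and (2.3),

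$$0\le\Phi(D,\rho,x)-w_0\le\Phi(D,\rho,1)-\Phi(D,\rho,0)=o(D+\rho).$$

Thus $w_0\sim\Phi(D,\rho,x)$.

With $\lambda=(g-1)/(2g)$, the law of $g\chi_D^2(g\rho)$ has density $w\mapsto\exp(x-1+\lambda(w-w_0))$ with respect to the law of $\chi_D^2(\rho)$. It has mean $w_0$ and variance $o(w_0^2)$, and it is asymptotically normal. Hence

$$\mathbb P\big((1-\delta/2)w_0<\chi_D^2(\rho)\le w_0\big)\ge e^{1-x}\big(1/2+o(1)\big),$$

which eventually exceeds $e^{-x}$. ∎

**Proof of Theorem 4.2.** Write $L=L_d$, $\ell=\log(L/s)$ and $\rho=s\,\Phi(d,0,\ell)$. By (2.3), $\rho\ge s(d+2\ell)\to\infty$.

*(i)* We have $H_{d,s}/s=\ell+h$ with $0\le h=O(\log(d+1))$. Homogeneity, concavity and (2.3) give

$$\rho_{d,s}-\rho\le s\big(2\sqrt{dh}+2h\big)+1=o(\rho).$$

Since $\Phi(D,c\rho,x)\le c\,\Phi(D,\rho,x)$ for $c\ge1$, the claim follows from (4.2) with $\beta=\beta^*$.

*(ii)* Only the lower bound remains. The argument sets the behaviour at zero against the bias on large signals, an idea developed in [2].

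By scaling, take $\sigma=1$. Let $\varphi=R/n$ be achievable, and put $T(y)=y-X\tilde\beta(y)$. Adding the optimality conditions of (1.2) at two points shows that $T$ is firmly nonexpansive. Define $K$, $\Omega$ and $F$ from this map. Let $\mathcal U=\{X\beta:s_d(\beta)\le s\}$.

At the signal $j\theta$, the prediction error vector is $Z-T(j\theta+Z)$. Lemma 5.4 and Fatou's lemma therefore give

$$\mathbb P\big(\operatorname{dist}^2(Z,F(\theta))>R\big)\le e^{-x},\qquad\theta\in\mathcal U.\tag{5.7}$$

In particular $\Omega$ is finite, hence continuous, on each of the subspaces that form $\mathcal U$. Let $\Lambda\ge0$ be its maximum over the unit vectors of $\mathcal U$.

*The error at a large signal.* Let $\Lambda$ be attained at $\theta_0\in V$, where $V$ is spanned by $s$ blocks of columns, and let $P$ be the projector onto $V$. By (RI), $\dim V=sd$.

Every $v\in F(\theta_0)$ satisfies $|Pv|\le\Lambda$ and $\langle v,\theta_0\rangle=\Lambda$. Hence $Pv=\Lambda\theta_0$, and

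$$\operatorname{dist}(Z,F(\theta_0))\ge|PZ-\Lambda\theta_0|.$$

The noncentral chi-square law is stochastically increasing in its noncentrality parameter. Thus (5.7), the triangle inequality and Lemma 5.5 yield

$$\sqrt R+(\sqrt\rho-\Lambda)_+\ge(1-o(1))\sqrt{\Phi(sd,\rho,x)}.\tag{5.8}$$

*A Gaussian maximum.* Fix an integer $N\ge1$ and put $L'=[L/(Ns)]$. Let $G_1,G_2,\dots$ be independent standard Gaussian vectors of $\mathbb R^d$. We claim that

$$\mathbb E\max_{l\le L'}|G_l|\ge(1-o(1))\sqrt{\rho/s}.\tag{5.9}$$

Fix $\delta\in(0,1)$, and let $t>1$ solve $d(t-1-\log t)=2(1-\delta)\ell$. Then $dt=\Phi(d,0,(1-\delta)\ell)\ge(1-\delta)\rho/s$. On the ball $|y|^2\le dt$, the density of $\mathcal N(0,I_d)$ is at least $e^{-(1-\delta)\ell}$ times that of $\mathcal N(0,tI_d)$. Hence

$$\mathbb P\big(|G_1|^2\ge(1-\delta)dt\big)\ge c_\delta\,e^{-(1-\delta)\ell},\qquad c_\delta=\inf_{k\ge1}\mathbb P\big((1-\delta)k\le\chi_k^2\le k\big)>0.$$

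Since $L'e^{-(1-\delta)\ell}\to\infty$ and $\delta$ is arbitrary, (5.9) follows.

*A lower bound on $\Lambda$.* Form $N$ disjoint batches of blocks, each made of $s$ cells of $L'$ blocks. Let $S_i$ be the set of unit vectors supported on batch $i$ with at most one active block per cell. Put $\bar X=X/\sqrt n$, and let $\beta_i$ maximize $\langle Z,\bar X\beta\rangle$ over $S_i$.

By (RI), $|\bar X(\beta-\beta')|^2\ge(1-\eta)|\beta-\beta'|^2$ on $S_i$. The Sudakov–Fernique inequality and (5.9) give

$$\mathbb E\langle Z,\bar X\beta_i\rangle\ge\sqrt{(1-\eta)s}\ \mathbb E\max_{l\le L'}|G_l|\ge(1-o(1))\sqrt\rho.$$

By (RI) and polarization, $|\sum_i\bar X\beta_i|^2\le N+N^2\eta$. Comparing $Z$ with its projection onto $K$, we get

$$\sum_{i=1}^N\langle Z,\bar X\beta_i\rangle\le N\Lambda\sqrt{1+\eta}+\operatorname{dist}(Z,K)\sqrt{N+N^2\eta}.$$

Now $K=F(0)$, so by (5.7) the median of $\operatorname{dist}(Z,K)$ is at most $\sqrt R$. This variable is a 1-Lipschitz function of $Z$, so its variance is at most one and its mean is at most $\sqrt R+1$. Taking expectations gives

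$$\sqrt\rho-\Lambda\le o(\sqrt\rho)+(1+o(1))\frac{\sqrt R+1}{\sqrt N}.$$

Insert this in (5.8), and recall that $\Phi(sd,\rho,x)\ge\rho\to\infty$. We obtain

$$\big(1+N^{-1/2}\big)\sqrt R\ge(1-o(1))\sqrt{\Phi(sd,\rho,x)},$$

uniformly over the penalties. Since $N$ is arbitrary, $\varphi^*\ge(1-o(1))\varphi_0$. ∎

**Proof of Corollary 4.1.** Here $d\sim\log p$ and $\log(L_d/s)\sim(1-a)\log p$. By (2.2), $\Phi(d,0,\log(L_d/s))\sim t_a\log p$. The result follows from the homogeneity of $\Phi$ and from its continuity, which is clear from (2.2). ∎

## References

1. P. C. Bellec, Optimal bounds for aggregation of affine estimators, *Ann. Statist.* 46 (2018).
2. P. C. Bellec, The noise barrier and the large signal bias of the Lasso and other convex estimators, arXiv:1804.01230.
3. L. Birgé and P. Massart, Gaussian model selection, *J. Eur. Math. Soc.* 3 (2001).
4. S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.* 163 (1999).
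5. Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, *Comm. Pure Appl. Math.* 44 (1991).
6. L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, *Comm. Math. Phys.* 214 (2000).
7. T. T. Cai, Adaptive wavelet estimation: a block thresholding and oracle inequality approach, *Ann. Statist.* 27 (1999).
8. C. Chesneau and M. Hebiri, Some theoretical results on the Grouped Variables Lasso, *Math. Methods Statist.* 17 (2008).
9. S. Chewi and A.-A. Pooladian, An entropic generalization of Caffarelli's contraction theorem via covariance inequalities, *C. R. Math.* 361 (2023).
10. D. Cordero-Erausquin, Some applications of mass transport to Gaussian-type inequalities, *Arch. Ration. Mech. Anal.* 161 (2002).
11. D. Cordero-Erausquin and A. Figalli, Regularity of monotone transport maps between unbounded domains, *Discrete Contin. Dyn. Syst.* 39 (2019).
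12. D. Dai, P. Rigollet, L. Xia and T. Zhang, Aggregation of affine estimators, *Electron. J. Stat.* 8 (2014).
13. J. Huang and T. Zhang, The benefit of group sparsity, *Ann. Statist.* 38 (2010).
14. V. Koltchinskii, K. Lounici and A. B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, *Ann. Statist.* 39 (2011).
15. G. Leung and A. R. Barron, Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory* 52 (2006).
16. K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov, Oracle inequalities and optimal inference under group sparsity, *Ann. Statist.* 39 (2011).
17. B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.* 1 (1991).
18. S. Oymak and B. Hassibi, Sharp MSE bounds for proximal denoising, *Found. Comput. Math.* 16 (2016).
19. P. Rigollet and A. B. Tsybakov, Sparse estimation by exponential weighting, *Statist. Sci.* 27 (2012).
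20. M. Yuan and Y. Lin, Model selection and estimation in regression with grouped variables, *J. R. Stat. Soc. Ser. B* 68 (2006).
21. Y. Zhang, M. J. Wainwright and M. I. Jordan, Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electron. J. Stat.* 11 (2017).
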